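# Removing the Overhead Term from the Cutting Plane Bound for Semidefinite Programming in Exact Arithmetic

Claude

*Autonomous unpublished manuscript*

**Abstract**

A cutting plane method solves a semidefinite program with $k$ constraints on $n\times n$ matrices using about $k$ oracle calls per digit of accuracy. The linear algebra between the calls adds a term $k^4$ to the bound of Krishnan and Mitchell, and a term $k^3$ to later bounds. We remove this term with a randomized rescaling method. Suppose that the constraints are linearly independent, that the constraint map and its adjoint can be applied in $z$ operations, and that some optimal primal-dual pair has zero gap and total trace at most a known $\zeta$. Then a solution that is optimal and feasible to within $\epsilon$ can be found in
$$O\big((k+n)(z+n^\omega)\log^3 n\,\log(n\zeta/\epsilon)\big)$$
expected operations of exact real arithmetic, where $\omega$ is an exponent for matrix multiplication. If $k\ge n^{12/11}$, recent bounds for rectangular multiplication give $O(k(z+n^{2.16})\log(n\zeta/\epsilon))$. For sparse problems with $z=O(n^2)$ and $k=\Theta(n^2)$, such as the Lovász theta problem, the exponent of $n$ falls from $4.5$ to $4.16$.

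**Keywords:** Semidefinite programming, cutting plane methods, rescaling, sampling, Krylov subspaces.

## 1 Introduction

Many semidefinite programs in combinatorial and polynomial optimization have far more constraints than rows, and the constraints are sparse. For such problems it is cheap to test a point for feasibility, and expensive to do linear algebra in the space of dual variables. Todd [22] surveys semidefinite programming and its applications.

Let $n$ be the order of the matrices and $k$ the number of constraints. Krishnan and Mitchell [9, Theorem 6] showed that a volumetric cutting plane method reaches accuracy $\epsilon$ in
$$O\big((kn^3+k^2n^2+k^4)\log(1/\epsilon)\big)$$
arithmetic operations. The first two terms pay for the separation oracle. If the constraint map and its adjoint can be applied in $z$ operations, they can be replaced by $k(z+n^\omega)$, up to logarithms. The last term is the overhead of choosing the query points. Lee, Sidford and Wong [10] and Jiang, Lee, Song and Wong [8] lowered it to $k^3$, and Obozov and Gasnikov [13] did so deterministically. It is conjectured in [8] that cubic overhead is necessary for a general separation oracle.

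Interior point methods have also become faster, through the work of Jiang et al. [7], Huang et al. [6], and Song and Zhang [18, 19]. Each of these bounds is at least the current cost of one $k\times k$ matrix product. That cost can be avoided by solving the Newton systems with conjugate gradients, as in Vandenberghe and Boyd [24], but the worst case cost per digit is then $\sqrt n\,k(z+n^\omega)$.

In this paper we show that $(k+n)(z+n^\omega)$ expected operations per digit suffice, up to a factor $O(\log^3n)$ (Theorem 4). We assume independent constraints and a known trace bound for one complementary optimal pair. Our solutions satisfy the linear equations exactly and the semidefinite constraints to within $\epsilon$. They can be made exactly feasible if bounds on a strictly feasible pair are known. For $k\ge n$, the whole cost is therefore essentially that of the oracle calls in [9]. For $k<n$, the overhead in [10] is already smaller than the oracle cost. When $z=O(n^2)$ and $k\ge n^{3/2}$, the refined bound of Theorem 5 is smaller by a power of $n$ than every earlier general bound in terms of $k$, $n$ and $z$ that we know.

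We define a scaled problem and its residual in §2, and give the outer algorithm in §3. It changes the scaling only a constant number of times per digit. Each new scaling is found in §4 by about $n$ cheap steps, each of which reads about $n$ random coordinates of the residual. The variance of the sample is bounded in terms of the residual itself, so the progress of a step pays for its noise. In §5 we show how to read these coordinates without factoring the Schur matrix. The operations are counted in §6, and §7 gives two examples.

Several ingredients come from earlier work. The alternation of a cheap inner procedure with rescaling appears in Peña and Soheili [16]. The exponential parametrization of a primal-dual pair is used by Permenter [17], and another nonlinear parametrization of the central path underlies a recent algorithm for linear programming [25]. Our residual is that of Spingarn's partial inverse [20]. The inner iteration is a matrix multiplicative weights method [3] with the hyperbolic potential of Ghai, Hazan and Singer [5]. Noise proportional to the residual is familiar from the randomized Kaczmarz method [21]. The Krylov construction of §5 adapts the block projections of Eberly et al. [4]. Our contribution is the analysis in §3 and §4, which lets a sampled iteration with a fixed scaling gain a full digit, and its combination with §5.

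The result concerns operation counts. We count real arithmetic operations, square roots, comparisons and random bits at unit cost. The recurrences in §5 rely on exact arithmetic, and we make no claim about bit complexity or practical speed. For dense data, where $z=\Theta(kn^2)$, the bounds in [18, 19] are better than ours. Our method uses the structure of the semidefinite cone, so it does not bear on the conjecture in [8].

**Notation:** We write $\mathcal S^n$ for the symmetric matrices of order $n\ge2$, and $A\bullet B=\mathrm{tr}(AB)$. The spectral, Frobenius and trace norms are $\|A\|$, $\|A\|_F$ and $\|A\|_1$. We let $\omega\in(2,3]$ be any constant such that matrices of order $n$ can be multiplied in $O(n^\omega)$ operations. Any $\omega>9/4$ is admissible by [15]. Block recursion gives the same cost for testing positive definiteness, and for the inverse and Cholesky factor of a positive definite matrix. We set $\ell=\lceil\log_2(8n)\rceil$, and assume $0<\epsilon\le1$.

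## 2 Scaled formulations and their residual

We study the problem
$$\min\{C\bullet X:\ \mathcal A(X)=b,\ X\succeq0\}\qquad(SDP)$$
and its dual
$$\max\{b^Ty:\ \mathcal A^Ty+S=C,\ S\succeq0\},\qquad(SDD)$$
where $\mathcal A(X)=(A_i\bullet X)_{i=1}^k$. The input consists of $C$, $b$, and routines that apply $\mathcal A$ and $\mathcal A^T$ in at most $z$ operations. If the matrices $A_i$ have $N$ nonzeros in all, we can take $z=O(N+n^2)$.

**Assumption 1** *A number $\zeta\ge1$ is given, and there are feasible solutions $X^*$ and $(y^*,S^*)$ with $X^*\bullet S^*=0$ and $\mathrm{tr}\,X^*+\mathrm{tr}\,S^*\le\zeta$.*

Such solutions exist for some $\zeta$ whenever both problems are strictly feasible, as is assumed in [9]. We denote the common optimal value by $v^*$.

**Assumption 2** *The map $\mathcal A^T$ is injective. In particular, $k\le n^2$.*

We call $(X,S)$ *consistent* if $\mathcal A(X)=b$ and $S=C-\mathcal A^Ty$ for some $y$. No semidefiniteness is required. Two consistent pairs satisfy $(X-X')\bullet(S-S')=0$. Hence every consistent pair satisfies
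$$X\bullet S=X\bullet S^*+X^*\bullet S,\tag{1}$$
and the gap is an affine function on the set of such pairs.

**Definition 1** *An $\epsilon$-solution is a consistent pair $(X,S)$, with its vector $y$, such that*
$$X\succeq-\epsilon I,\quad S\succeq-\epsilon I,\quad X\bullet S\le\epsilon,\quad |C\bullet X-v^*|\le\epsilon,\quad |b^Ty-v^*|\le\epsilon .$$

A *scaling* consists of an invertible matrix $T$ and a number $\mu>0$. It maps primal and dual matrices to
$$\mathring X=T^{-1}XT^{-T}/\sqrt\mu,\qquad \mathring S=T^TST/\sqrt\mu ,$$
so that $\mathring X\bullet\mathring S=X\bullet S/\mu$. The matrix $C$ is scaled in the same way as $S$. Define
$$\mathcal B(X)=\mathcal A(TXT^T),\qquad H=\mathcal B\mathcal B^T,\qquad P=\mathcal B^TH^{-1}\mathcal B,\qquad Q=\mathrm{Id}-P.$$
The Schur matrix $H$ is positive definite by Assumption 2, and $P$ and $Q$ are complementary orthogonal projections on $\mathcal S^n$.

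For matrices $X$ and $S$ in the scaled space, the *residual* is
$$R(X,S)=P(X-\mathring X^*)-Q(S-\mathring S^*).\tag{2}$$
Since $\mathcal B(\mathring X^*)=b/\sqrt\mu$ and $Q\mathring S^*=Q\mathring C$, it can be computed from the data:
$$R(X,S)=\mathring C-S+\mathcal B^TH^{-1}w,\qquad w=\mathcal B(X+S-\mathring C)-b/\sqrt\mu .\tag{3}$$

**Lemma 1** *Let $R=R(X,S)$, $\Delta X=X-\mathring X^*$ and $\Delta S=S-\mathring S^*$. Then $(X-R,S+R)$ is the scaled image of a consistent pair, with $y=-\sqrt\mu\,H^{-1}w$. Moreover,*
$$R\bullet(\Delta X-\Delta S)=\|R\|_F^2-\Delta X\bullet\Delta S.\tag{4}$$

**Proof:** By (2), $P(\Delta X-R)=0$, which is the primal equation for $X-R$. By (3), $S+R=\mathring C+\mathcal B^TH^{-1}w$, which is the dual equation for the stated $y$. The left side of (4) expands to
$$\|P\Delta X\|_F^2+\|Q\Delta S\|_F^2-\Delta X\bullet(P+Q)\Delta S,$$
and the first two terms add up to $\|R\|_F^2$. $\square$

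One matrix thus corrects both sets of equations. A bound on $\|R\|$ will suffice, even though $\|P\Delta X\|$ and $\|Q\Delta S\|$ may be much larger.

## 3 A rescaling method for semidefinite programming

The algorithm keeps a scaling $(T,\mu)$, a consistent pair $(X,S)$ and a shift $\theta>0$ satisfying
$$X+\theta I\succeq\sqrt\mu\,TT^T,\qquad S+\theta I\succeq\sqrt\mu\,(TT^T)^{-1},\qquad X\bullet S+\theta\zeta\le2n\mu.\tag{5}$$
These conditions localize the optimal pair.

**Lemma 2** *If (5) holds, then $\mathrm{tr}\,\mathring X^*+\mathrm{tr}\,\mathring S^*\le2n$.*

**Proof:** The scaled images of $X+\theta I$ and $S+\theta I$ are at least $I$. Using (1),
$$\mu(\mathrm{tr}\,\mathring X^*+\mathrm{tr}\,\mathring S^*)\le X^*\bullet(S+\theta I)+(X+\theta I)\bullet S^*\le X\bullet S+\theta\zeta .\qquad\square$$

**Definition 2** *A rescaling pair consists of positive definite matrices $\bar X$ and $\bar S$ in the scaled space such that, with $\bar R=R(\bar X,\bar S)$,*
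$$\bar S\succeq\tfrac14\bar X^{-1},\qquad\|\bar R\|<\tfrac1{40},\qquad(\bar X-\bar R)\bullet(\bar S+\bar R)\le\tfrac25n.\tag{6}$$

The method is as follows.

1. **Initialize:** Set $T=I$, $\mu=\zeta^2$ and $\theta=2\zeta$. Set $X=\mathcal A^TH^{-1}b$, $y=H^{-1}\mathcal A(C)$ and $S=C-\mathcal A^Ty$.

2. **Test for termination:** If $2n\mu\le\epsilon$, return $(X,y,S)$.

3. **Find a rescaling pair** $(\bar X,\bar S)$. Let $(X',y',S')$ be the consistent solution whose scaled image is $(\bar X-\bar R,\bar S+\bar R)$.

4. **Update the solution:** Replace $(X,y,S)$ by $\frac{40}{41}(X',y',S')+\frac1{41}(X,y,S)$, and replace $\theta$ by $\theta/41$.

5. **Update the scaling:** Factor $2\bar X=LL^T$. Replace $T$ by $TL$ and $\mu$ by $(20/41)^2\mu$. Go to step 2.

We call one pass through steps 3–5 a *phase*.

**Theorem 1** *Under Assumptions 1 and 2, the method preserves (5) and returns an $\epsilon$-solution after $O(\log(n\zeta/\epsilon))$ phases.*

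**Proof:** Initially $X=PX^*$ and $S=QS^*$. Thus $X\bullet S=0$, and both matrices have Frobenius norm at most $\zeta$. This gives (5).

Now assume (5), and mark the updated quantities with a plus sign. In the old scaling, the image of $X^++\theta^+I$ is at least
$$\tfrac{40}{41}(\bar X-\bar R)+\tfrac1{41}I\succeq\tfrac{40}{41}\bar X=\tfrac{20}{41}LL^T.$$
Similarly, the image of $S^++\theta^+I$ is at least $\frac{40}{41}\bar S\succeq\frac{20}{41}(LL^T)^{-1}$. Undoing the scaling gives the first two conditions in (5). Since the gap is affine,
$$X^+\bullet S^++\theta^+\zeta\le\tfrac{40}{41}\cdot\tfrac25n\mu+\tfrac1{41}\cdot2n\mu=\tfrac{738}{1681}n\mu\le\tfrac{800}{1681}n\mu=2n\mu^+ .$$

Each phase divides $\mu$ by more than 4, which bounds the number of phases. The shift decreases faster than $\mu$, so $\theta\le\theta\zeta\le2\mu$ throughout. At termination, (5) therefore gives $X,S\succeq-\epsilon I$ and $X\bullet S\le\epsilon$. Finally,
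$$C\bullet X-v^*=X\bullet S^*,\qquad v^*-b^Ty=X^*\bullet S.$$
Both numbers are at least $-\theta\zeta\ge-\epsilon$. By (1), each is then at most $X\bullet S+\theta\zeta\le\epsilon$. $\square$

## 4 Finding a rescaling pair

In this section the scaling is fixed. All matrices belong to the scaled space, and we omit the rings. By Lemma 2,
$$\mathrm{tr}\,X^*+\mathrm{tr}\,S^*\le2n.\tag{7}$$

### 4.1 Random coordinates

We use the randomized Hadamard transform of Ailon and Chazelle [2]. Let $E_\alpha$, $1\le\alpha\le\binom{n+1}2$, be the standard orthonormal basis of $\mathcal S^n$. Let $h\le2n^2$ be the least power of two with $h\ge\binom{n+1}2$, and let $(\chi_{j\alpha})$ be the Walsh–Hadamard matrix of order $h$, with entries $\pm1$. Draw independent uniform signs $\sigma_\alpha$ and set
$$F_j=\sum_\alpha\chi_{j\alpha}\sigma_\alpha E_\alpha,\qquad j=1,\dots,h.$$
The columns of $\chi$ are orthogonal. So for any choice of signs, any $R\in\mathcal S^n$ and a uniformly random $j$,
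$$\mathbb E\,(F_j\bullet R)F_j=R,\qquad\mathbb E\,(F_j\bullet R)^2=\|R\|_F^2.\tag{8}$$

**Lemma 3** *Let $\kappa=\sqrt{6n\ell}$. With probability at least $63/64$,*
$$\|PF_j\|\le\kappa\quad\text{and}\quad\|QF_j\|\le\kappa\qquad\text{for all }j.\tag{9}$$

**Proof:** Let $\{B_i\}$ be the union of orthonormal bases for the ranges of $P$ and $Q$. Expanding in this basis, and using $\sum_\alpha(B_i\bullet E_\alpha)(B_{i'}\bullet E_\alpha)=\delta_{ii'}$, gives
$$\sum_\alpha(PE_\alpha)^2+\sum_\alpha(QE_\alpha)^2=\sum_iB_i^2=\sum_\alpha E_\alpha^2=\tfrac{n+1}2I\preceq nI.$$
By Tropp [23, Theorem 4.1], fixed matrices $K_\alpha\in\mathcal S^n$ with $\sum K_\alpha^2\preceq nI$ satisfy
$$\Pr\Big(\Big\|\sum\sigma_\alpha K_\alpha\Big\|\ge\kappa\Big)\le2ne^{-\kappa^2/(2n)}.$$
We apply this to the $2h$ matrices in (9). The total failure probability is at most $8n^3e^{-3\ell}\le1/64$. $\square$

### 4.2 The inner iteration

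Set
$$\Lambda=400n\ell,\qquad\eta=\frac1{12\Lambda},\qquad\tau=\frac{400\ell}\eta=O(n\ell^2),\qquad s=4\kappa^2=24n\ell.$$
Note that $\eta\tau n=\Lambda$ and $\ln(2\Lambda)<4\ell$.

Let $\pi$ be a Taylor polynomial of $e^x$ at zero, of even degree $d$. It is positive on the real line. If $|x|\le\ln(2\Lambda)$ and $d\ge6\ln(2\Lambda)$, its error is at most $2\Lambda\,2^{-d}$. We can therefore choose $d=O(\ell)$ so that
$$|\pi(x)-e^x|\le\frac1{20n},\qquad|\pi(x)^{-1}-e^{-x}|\le\frac1{20n}\qquad\text{for }|x|\le\ln(2\Lambda).\tag{10}$$

A *trial* draws new signs, starts from $U_0=0$, and performs the following steps for $t=0,\dots,\tau-1$.

1. Set $X_t=\frac12\pi(U_t)$ and $S_t=\frac12\pi(U_t)^{-1}$. Write $R_t=R(X_t,S_t)$. This matrix is not formed.

2. Draw independent uniform indices $j_1,\dots,j_s$, and set $\hat R_t=\frac1s\sum_{i=1}^s(F_{j_i}\bullet R_t)F_{j_i}$.

3. Set $U_{t+1}=U_t-\eta\hat R_t$.

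The trial returns the averages $\bar X$ and $\bar S$ of the matrices $X_t$ and $S_t$.

For the analysis, let $r_t=\|R_t\|_F$ and $g_t=X_t\bullet S^*+X^*\bullet S_t\ge0$. Define
$$\Psi(U)=\mathrm{tr}\cosh U,\qquad\Phi(U)=\Psi(U)-U\bullet(X^*-S^*)+2n\ell.$$
We have $\|U\|\le\ln(2\Psi(U))\le\ell+\Psi(U)/(4n)$. Together with (7), this gives
$$\Phi(U)\ge\tfrac12\Psi(U)>0.\tag{11}$$
We write $\mathbb E_t$ for expectation conditional on the signs and on the first $t$ steps.

**Lemma 4** *Suppose that (9) holds and $\Psi(U_t)\le\Lambda$. Then every $W\in\mathcal S^n$ determined by the signs and the first $t$ steps satisfies*
$$\mathbb E_t\,\Psi\big(W\pm\eta(\hat R_t-R_t)\big)\le e^{\eta^2r_t^2}\,\Psi(W).\tag{12}$$
*Furthermore,*
$$\mathbb E_t\,\Phi(U_{t+1})\le\Phi(U_t)-\eta\big(\tfrac12r_t^2+g_t-0.2525\,n\big).\tag{13}$$

**Proof:** We omit the index $t$ and use $\Delta X$, $\Delta S$ as in Lemma 1. Since $\|U\|\le\ln(2\Lambda)$, (10) gives
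$$\|X-S-\sinh U\|_F\le\tfrac1{20},\qquad\mathrm{tr}(X+S)\le\Lambda+1.\tag{14}$$
With (7), it follows that $\|\Delta X\|_1+\|\Delta S\|_1\le2\Lambda$. Hence $r\le2\Lambda$ and $\eta r\le1/6$. By (9),
$$\|F_j\|\le2\kappa,\qquad|F_j\bullet R|=|PF_j\bullet\Delta X-QF_j\bullet\Delta S|\le2\kappa\Lambda .$$

The matrix $\h R-R$, with $\h R:=\hat R_t$, is the sum of $s$ independent copies of $\Xi=((F_j\bullet R)F_j-R)/s$. By (8) and the bounds just proved,
$$\mathbb E\,\Xi=0,\qquad\|\Xi\|\le2\Lambda,\qquad\mathbb E\,\Xi^2\preceq\frac{4\kappa^2r^2}{s^2}I=\frac{r^2}sI.$$
Since $e^x\le1+x+x^2$ for $|x|\le1$, we get $\mathbb E\,e^{\pm\eta\Xi}\preceq e^{\eta^2r^2/s}I$. Following Ahlswede and Winter [1], we remove the $s$ summands one at a time with the Golden–Thompson inequality $\mathrm{tr}\,e^{A+B}\le\mathrm{tr}(e^Ae^B)$. Doing this for both exponentials in $\Psi$ proves (12).

The same two inequalities give
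$$\Psi(U-\eta R)\le\Psi(U)-\eta R\bullet\sinh U+\eta^2r^2\Lambda,\qquad\Psi(U-\eta R)\le e^{1/6}\Lambda.$$
Apply (12) with $W=U-\eta R$, and use $(e^{\eta^2r^2}-1)e^{1/6}\le2\eta^2r^2$. This yields
$$\mathbb E_t\,\Psi(U_{t+1})\le\Psi(U)-\eta R\bullet\sinh U+3\eta^2r^2\Lambda .$$
Since $3\eta\Lambda=1/4$ and $\mathbb E_t\hat R=R$,
$$\mathbb E_t\,\Phi(U_{t+1})\le\Phi(U)-\eta R\bullet(\sinh U-X^*+S^*)+\tfrac14\eta r^2.\tag{15}$$

We have $X\bullet S=n/4$ and $X^*\bullet S^*=0$, so $\Delta X\bullet\Delta S=n/4-g$. By (4) and (14),
$$R\bullet(\sinh U-X^*+S^*)\ge r^2+g-\tfrac n4-\tfrac r{20}\ge\tfrac34r^2+g-\tfrac n4-\tfrac1{400}.$$
Substituting this in (15) proves (13). $\square$

**Theorem 2** *If (7) holds, a trial returns a rescaling pair with probability at least $1/6$.*

**Proof:** The inverse is operator convex and $S_t=\frac14X_t^{-1}$. So the first condition in (6) always holds.

Fix signs satisfying (9). Let $\nu$ be the first $t\le\tau$ with $\Psi(U_t)>\Lambda$, and let $\nu=\tau$ if there is none. Put $N_t=\eta\sum_{u<t}(\hat R_u-R_u)$ and
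$$\xi_t=\Phi(U_t)+\eta\sum_{u<t}\big(\tfrac12r_u^2+g_u\big)+0.2525\,n\eta(\tau-t),\qquad
\psi_t=\Psi(N_t)\exp\Big(-\eta^2\sum_{u<t}r_u^2\Big).$$
By (11) and Lemma 4, these sequences, stopped at $\nu$, are nonnegative supermartingales. Their initial values are
$$\xi_0\le3n\ell+0.2525\Lambda=0.26\Lambda,\qquad\psi_0=n.$$
By Markov's inequality and Lemma 3, the probability that (9) holds together with
$$\xi_\nu<0.35\Lambda,\qquad\psi_\nu<16n\tag{16}$$
is at least $1-\frac1{64}-\frac{26}{35}-\frac1{16}>\frac16$.

Assume (16). By (11), $\Psi(U_\nu)\le2\xi_\nu<\Lambda$, so $\nu=\tau$. The bound on $\xi_\tau$ also gives
$$\frac1\tau\sum_{t<\tau}g_t<0.35\,n,\qquad\eta^2\sum_{t<\tau}r_t^2<\frac{0.7}{12}<\ln2.$$
Hence $\Psi(N_\tau)<32n\le\Lambda$. Both $U_\tau$ and $N_\tau$ therefore have norm at most $\ln(2\Lambda)<4\ell$.

The residual is affine, so $\bar R$ is the average of the $R_t$. Thus $400\ell\,\bar R=-U_\tau-N_\tau$, and $\|\bar R\|<1/50$. Finally, Lemma 1, (1) and (7) give
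$$(\bar X-\bar R)\bullet(\bar S+\bar R)=\frac1\tau\sum_{t<\tau}g_t+\bar R\bullet(X^*-S^*)<0.35\,n+0.04\,n.$$
All three conditions in (6) hold. $\square$

## 5 Representing the inverse of the Schur matrix

By (3), a coordinate of the residual involves $H^{-1}w$. We cannot afford $k^\omega$ operations to invert $H$, nor $k^2$ operations in every step to apply a stored inverse. We write instead $H^{-1}=Y\Gamma$, where $Y$ is explicit and $\Gamma$ is cheap to apply. The factor $Y$ will be absorbed into a table before the trial starts.

Choose a block size $p\le k$. Let $m=\lceil k/p\rceil$ and $k'=mp<2k$. Extend $H$ by an identity block to a positive definite matrix $H'$ of order $k'$. For $\gamma>0$, define
$$D=\mathrm{Diag}(I_p,\gamma I_p,\dots,\gamma^{m-1}I_p),\qquad M=DH'D,\qquad V=[I_p\ \cdots\ I_p]^T,$$
and let $K=[V\ \ MV\ \cdots\ M^{m-1}V]$. The next lemma is a positive definite version of a result in [4].

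**Lemma 5** *The determinant of $K$ is a nonzero polynomial in $\gamma$ of degree at most $k'^3$.*

**Proof:** The entries of $M^iV$ have degree at most $2(m-1)i$. Summing over the columns of $K$ gives degree at most $pm^3\le k'^3$. We show that $K$ is nonsingular for large $\gamma$.

Choose $c_1,c_2>0$ with $c_1I\preceq H'\preceq c_2I$. Then $c_1D^2\preceq M\preceq c_2D^2$. By monotonicity of eigenvalues, there is an orthogonal matrix $W=[W_0\ \cdots\ W_{m-1}]$ such that
$$MW_j=\gamma^{2j}W_j\Omega_j,$$
where each $\Omega_j$ is diagonal of order $p$ with entries in $[c_1,c_2]$.

Let $x$ be a column of $W_j$. The bounds on $x^TMx$ and $x^TM^{-1}x$ give
$$\|Dx\|^2\le(c_2/c_1)\gamma^{2j},\qquad\|D^{-1}x\|^2\le(c_2/c_1)\gamma^{-2j}.$$
So all blocks of $x$ other than block $j$ have norm $O(1/\gamma)$. It follows that the singular values of $W_j^TV$ tend to 1 as $\gamma\to\infty$.

Block $(j,i)$ of $W^TK$ is $\gamma^{2ij}\Omega_j^iW_j^TV$. Divide block row $j$ by $\gamma^{j^2}$ and block column $i$ by $\gamma^{i^2}$. This block becomes $\gamma^{-(i-j)^2}\Omega_j^iW_j^TV$. The off-diagonal blocks tend to zero, while the singular values of the diagonal blocks stay bounded away from zero. $\square$

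**Theorem 3** *There is a randomized procedure that finds a factorization $H^{-1}=Y\Gamma$, with $Y\in\mathbb R^{k\times k'}$ given explicitly, and with the following costs.*

1. *In expectation, the procedure multiplies $H$ by $O(m)$ blocks of $p$ vectors. It also performs $O(m)$ matrix products with dimensions at most $k',p,p$ in some order, and $O(m)$ inversions of order $p$.*

2. *A product $\Gamma w$ requires $m-1$ products of $H$ with a vector and $O(mk)$ further operations.*

**Proof:** Draw $\gamma$ uniformly from $\{1,\dots,q\}$, where $q$ is the least power of two with $q\ge2k'^3$. By Lemma 5, $K$ is nonsingular with probability at least $1/2$.

Run the block conjugate direction recurrence [14]. It starts with $V_0=V$, and sets $G_j=V_j^TMV_j$ and
$$V_{j+1}=MV_j-\sum_{i=\max(0,j-1)}^{j}V_iG_i^{-1}(MV_i)^T(MV_j),\qquad 0\le j\le m-2 .$$
As long as the inverses exist, induction shows two things. First, the columns of $V_j-M^jV$ lie in the span of the first $j$ blocks of $K$. Second, $V_i^TMV_{j+1}=0$ for $i\le j$. For $i=j-1,j$ this holds by construction. For $i\le j-2$ it holds because the columns of $MV_i$ lie in the span of $V_0,\dots,V_{j-1}$.

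Consequently $K$ is nonsingular exactly when $G_0,\dots,G_{m-1}$ are all positive definite. If one of them is not, we draw a new $\gamma$.

Write $Z=(K^TM)^{-1}=[Z_0\ \cdots\ Z_{m-1}]$. Its blocks are characterized by
$$V^TM^{i+1}Z_j=\delta_{ij}I_p,\qquad0\le i,j<m.$$
The two properties above give $Z_{m-1}=V_{m-1}G_{m-1}^{-1}$. The other blocks satisfy
$$Z_{j-1}=MZ_j-Z_{m-1}\big((M^{m+1}V)^TZ_j\big),\qquad j=m-1,\dots,1.$$
To check this, multiply the right side by $V^TM^{i+1}$. The result is $\delta_{i+1,j}I_p$ for $i\le m-2$, and zero for $i=m-1$. The two recurrences, and one computation of $M^{m+1}V$, have the cost stated in item 1.

We now have $H'^{-1}=DM^{-1}D=(DZ)(K^TD)$. Let $Y$ consist of the first $k$ rows of $DZ$, and $\Gamma$ of the first $k$ columns of $K^TD$. If $w'$ is $w$ padded with zeros, the blocks of $\Gamma w$ are $V^TM^jDw'$ for $0\le j<m$. Both $D$ and $V^T$ can be applied in $O(k)$ operations, which gives item 2. $\square$

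## 6 The complexity of the rescaling approach

One application of $\mathcal B$, $\mathcal B^T$ or $H$ costs $O(z+n^\omega)$ operations. The fast Walsh–Hadamard transform computes all inner products of a given matrix with the $F_j$ in $O(n^2\ell)$ operations. It computes a linear combination of the $F_j$ at the same cost.

Take $p=\min(k,n)$, so that $m\le1+k/n$. The work in a phase is the following.

1. We compute the factorization of Theorem 3. Its expected cost is $O(k(z+n^\omega)+m^2p^\omega)$. Since $k\le n^2$, the last term is $O(k^2p^{\omega-2})=O(kn^\omega)$.

2. At the start of a trial, we tabulate
$$\Theta_{ji}=F_j\bullet\mathcal B^T(Ye_i),\qquad1\le j\le h,\quad1\le i\le k'.$$
This costs $O(k(z+n^\omega+n^2\ell))$.

3. In step $t$, we compute $X_t$ and $S_t$ in $O(n^\omega\ell)$ operations. We then compute the vector $w_t$ of (3) and the vector $\Gamma w_t$, in $O(m(z+n^\omega))$ operations. Now
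$$F_j\bullet R_t=F_j\bullet(\mathring C-S_t)+\sum_{i=1}^{k'}\Theta_{ji}(\Gamma w_t)_i .$$
So $\hat R_t$ requires two transforms and $s$ inner products of length $k'$, at cost $O(n^2\ell+nk\ell)$. There are $\tau=O(n\ell^2)$ steps.

4. At the end of a trial, we compute $\bar R$ from (3) and test the last two conditions in (6). The norm condition says that $I/40\pm\bar R\succ0$. This test and the updates of §3 cost $O(k^2+m(z+n^\omega))$.

A failed trial is repeated. By Theorem 2, the expected number of trials in a phase is at most 6. Initialization needs one factorization and two products with $H^{-1}$. Combining these counts with Theorem 1 proves our main result.

**Theorem 4** *Under Assumptions 1 and 2, the rescaling method finds an $\epsilon$-solution of $(SDP)$ and $(SDD)$ in*
$$O\big((k+n)(z+n^\omega)\log^3n\,\log(n\zeta/\epsilon)\big)$$
*expected operations of exact real arithmetic. Its output is always correct.*

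The products in items 1 and 2 come in batches, so rectangular multiplication helps. Let $\omega(a_1,a_2,a_3)$ be the exponent for multiplying an $n^{a_1}\times n^{a_2}$ matrix by an $n^{a_2}\times n^{a_3}$ matrix. This function is symmetric, homogeneous and subadditive [11]. We use the bounds
$$\omega(1,1,1)\le9/4,\qquad\omega(2,1,1)<25/8,\tag{17}$$
which come from recent preprints and are collected in [19, Fact 2.1]. Theorem 4 does not depend on them.

**Theorem 5** *Suppose that Assumptions 1 and 2 hold and $k\ge n^{12/11}$. With the bounds (17), an $\epsilon$-solution can be found in*
$$O\big(k(z+n^{2.16})\log(n\zeta/\epsilon)\big)$$
*expected operations of exact real arithmetic.*

**Proof:** Take $p=\lceil n^{12/11}\rceil$, so that $m=O(kn^{-12/11})$.

A common congruence can be applied to $n$ matrices by two products with dimensions $n^2,n,n$. Since $p\ge n$, all applications of $H$ and $\mathcal B^T$ in items 1 and 2 cost $O(kz+kn^{17/8})$. Next,
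$$\omega\big(2,\tfrac{12}{11},\tfrac{12}{11}\big)\le\tfrac{10}{11}\,\omega(2,1,1)+\tfrac2{11}\,\omega(1,1,1)\le\tfrac{13}4 .$$
So the other products and the inversions in Theorem 3 cost $mn^{13/4+o(1)}$. The transforms in item 2, together with items 3 and 4, cost
$$O(mnz\ell^2+kn^2\ell^3)+mn^{13/4+o(1)}.$$
Finally, $mn\ell^2=O(k)$ and $\frac{13}4-\frac{12}{11}=\frac{95}{44}<2.16$. $\square$

Strict feasibility lets us remove the tolerance in the semidefinite constraints.

**Corollary 1** *Suppose that Assumption 2 holds and that numbers $0<\rho\le1\le\zeta$ are given. Suppose also that there is a feasible pair with $X_f,S_f\succeq\rho I$ and $\mathrm{tr}(X_f+S_f)\le\zeta$. Then feasible solutions with duality gap at most $\epsilon$ can be found within the bound of Theorem 4, or of Theorem 5 when it applies, with $\log(n\zeta/\epsilon)$ replaced by $\log(n\zeta/(\rho\epsilon))$.*

**Proof:** Let $\beta=\epsilon\rho/(4\zeta^2)$. Replace $b$ by $b-\beta\mathcal A(I)$ and $C$ by $C-\beta I$. The pair $(X_f-\beta I,S_f-\beta I)$ is feasible for the new problem. Both of its matrices are at least $\rho I/2$, and its gap is at most $\zeta^2$. By strong duality and (1), the new problem satisfies Assumption 1 with $2\zeta^2/\rho$ in place of $\zeta$.

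Find a $\beta$-solution of the new problem and add $\beta I$ to both matrices. The resulting pair $(X,S)$ is feasible for the original problem, and $X\bullet S\le\beta+\beta\,\mathrm{tr}(X+S)$. Also,
$$\rho\,\mathrm{tr}(X+S)\le X\bullet S_f+X_f\bullet S=X\bullet S+X_f\bullet S_f\le X\bullet S+\zeta^2.$$
Thus $X\bullet S\le\epsilon/2+(X\bullet S)/4$, so $X\bullet S\le\epsilon$. $\square$

We now compare these results with earlier ones. For $k\ge n$, dense data and ordinary matrix multiplication, Theorem 4 gives $kn^3+k^2n^2$ operations per digit, up to logarithms. This is the bound of [9] without its last term.

The gain over later work is for sparse or structured data. The best bounds in [19] are $k^{5/4}n^2$ for $n\le k\le n^{3/2}$, and $\min(\sqrt n\,k^{9/4},kn^{5/2})$ for larger $k$. The separate sparse solver in [19] is stated for $k\le n$. The table gives exponents of $n$ when $z=O(n^2)$. It uses (17) and ignores logarithms and factors $n^{o(1)}$.

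| Method | $k=n^{3/2}$ | $k=n^{7/4}$ | $k=\Theta(n^2)$ |
|---|---|---|---|
| Cutting planes [8, 10] | 4.5 | 5.25 | 6 |
| Short steps with conjugate gradients | 4.25 | 4.5 | 4.75 |
| Best of [6, 7, 19] | 3.875 | 4.25 | 4.5 |
| Theorem 4 | 3.75 | 4 | 4.25 |
| Theorem 5 | 3.66 | 3.91 | 4.16 |
| One dense $k\times k$ product | 3.375 | 3.9375 | 4.5 |

For $z=O(n^2)$ and $k\ge n^{7/4}$, a digit of accuracy thus costs less than the best known bound for one dense factorization of order $k$.

## 7 Examples

### 7.1 The Lovász theta number

Let $G$ be a graph with $n$ vertices and edge set $E$, and let $e$ be the vector of ones. The theta number [12] is
$$\vartheta(G)=\max\{ee^T\bullet X:\ \mathrm{tr}\,X=1,\ X_{uv}=0\text{ for }uv\in E,\ X\succeq0\}.$$
The $k=|E|+1$ constraints are independent, and $z=O(n^2)$. Both problems are strictly feasible. An optimal pair has $\mathrm{tr}\,X^*=1$ and $\mathrm{tr}\,S^*=n(\vartheta(G)-1)$, so we can take $\zeta=n^2$.

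Theorems 4 and 5, with (17), compute $\vartheta(G)$ to within $\epsilon$ in $O(n^{4.16}\log(n/\epsilon))$ expected operations, for every graph. The earlier general solvers give the worst case exponent $4.5$. With ordinary matrix multiplication our exponent is 5, against 6 for cutting planes and $5.5$ for short steps with conjugate gradients.

### 7.2 Sums of squares

Let $f$ be a polynomial of degree $2d$ in $N$ variables, and let $v$ be the vector of monomials of degree at most $d$. Consider maximizing $\lambda$ subject to $f-\lambda=v^TXv$ and $X\succeq0$. After eliminating $\lambda$, we have $n=\binom{N+d}d$ and $k=\binom{N+2d}{2d}-1$.

Each entry of $X$ occurs in at most one constraint. Hence Assumption 2 holds and $z=O(n^2)$. For fixed $d$ we have $k=\Theta(n^2)$. Whenever Assumption 1 holds, Theorem 5 gives $O(N^{4.16d}\log(N\zeta/\epsilon))$ expected operations.

## 8 Conclusions

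Under Assumptions 1 and 2, and in exact arithmetic, a semidefinite program with $k\ge n$ constraints can be solved at essentially the cost of the oracle calls of a cutting plane method. This rests on two facts. A fixed scaling and a sampled residual are enough to reduce the gap by a constant factor. The samples can be read from a Krylov representation of the inverse Schur matrix.

Three questions remain open. We do not know whether the bound can be reached deterministically, or whether a comparable bound holds for bit operations. We also do not know whether the table $\Theta$, which has order $kn^2$ entries, can be avoided when $k$ is close to $n$.
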